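# Identifiability of mixtures of multivariate contaminated normal distributions under unknown marginal transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Punzo and McNicholas proved that the density of a finite mixture of multivariate contaminated normal distributions determines its parameters, provided that no two clusters have equal means and proportional covariance matrices. It is shown here that, under the same condition and in every dimension $p\ge2$, the copula is enough. The parameters therefore remain identifiable, up to the origin and unit of each variable, when every variable undergoes an unknown increasing transformation. With at most $K$ clusters, only the copulas of the margins of dimension $\min\{p,\,2\lfloor\log_2K\rfloor+2\}$ are needed, and none of them can be left out. The transformations are then allowed to differ between clusters, with no smoothness beyond continuity. Under a separation condition that is automatic when the correlation matrices are distinct, such a mixture is identifiable if and only if, within each cluster, every variable is correlated with some other variable.

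*Keywords:* contaminated normal distribution; copula; identifiability; mixture models; ranks; semiparametric clustering.

## 1. Introduction

Mixtures of contaminated normal distributions allow clustering and the detection of mild outliers to be carried out within one model. Each cluster consists of a normal distribution for the good points and a concentric, inflated normal distribution for the bad points. Punzo and McNicholas (2016, Propositions 1 and 2) introduced these mixtures and gave a sufficient condition under which the density determines all of their parameters.

That result presupposes that the variables are recorded on the scales on which the model holds. These scales are rarely known, and a point that looks bad on one scale may look good after taking logarithms. It is thus natural to ask whether clusters and contamination can be told apart from a distortion of the scales. Two kinds of distortion appear in the clustering literature.

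- **Common transformations.** Each variable passes through an unknown increasing function that is the same in all clusters, so only the copula of the mixture can be learned. For normal clusters, this is the Gaussian mixture copula model (Li et al., 2011; Tewari et al., 2011).
- **Cluster-specific transformations.** Each cluster has its own increasing functions. This gives a mixture of copulas with free margins (Kosmidis and Karlis, 2016; Levine and Mazo, 2024), and it allows skewed clusters with asymmetric contamination.

Identifiability is established here in both settings. The models are described in Section 2. In Section 3.1, equality of densities in the result of Punzo and McNicholas is weakened to equality of low-dimensional copulas, and the smallest sufficient dimension is found (Theorem 1). Cluster-specific transformations are treated in Section 3.2 (Theorem 2). Consequences for estimation and for other cluster distributions are given in Section 4, and Section 5 contains a discussion.

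## 2. Methodology

### 2.1 The general model

Throughout, $p\ge2$. Write $\phi(x;\mu,\Sigma)$ for the normal density and $\Phi$ for the standard univariate normal distribution function. For a positive definite correlation matrix $R$, let $\phi_R$ and $\Phi_R$ be the density and distribution function of $N(0,R)$.

A contaminated normal mixture with $G$ clusters has density
$$
\sum_{g=1}^G\pi_g\big[\alpha_g\,\phi(x;\mu_g,\Sigma_g)+(1-\alpha_g)\,\phi(x;\mu_g,\eta_g\Sigma_g)\big],\qquad x\in\mathbb R^p, \tag{1}
$$
where $\pi_g>0$, $\sum_g\pi_g=1$, $\alpha_g\in(0,1)$ and $\eta_g>1$. All results below also hold under the restriction $\alpha_g>1/2$. The unconstrained model is called VVV. The submodel in which all the $\Sigma_g$ are proportional is called VEE.

### 2.2 Transformed clusters

A *marginal map* is a function $Q(y)=(Q_1(y_1),\dots,Q_p(y_p))$ in which each $Q_j:\mathbb R\to\mathbb R$ is continuous and strictly increasing. It need not be onto. A *transformed cluster* is the law of $Q_g(Y_g)$, where $Q_g$ is a marginal map and $Y_g$ has density
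$$
\alpha_g\,\phi(y;0,R_g)+(1-\alpha_g)\,\phi(y;0,\eta_gR_g)
$$
for a positive definite correlation matrix $R_g$.

A *representation* of a distribution is a finite list $(\pi_g,\alpha_g,\eta_g,R_g,Q_g)_{g\le G}$ that expresses it as a mixture of transformed clusters. Model (1) is the affine case $Q_g(y)=\mu_g+D_gy$, where $D_g$ is positive diagonal and $\Sigma_g=D_gR_gD_g$.

### 2.3 Pieces, rays and refinements

A *piece* is a pair $(R,Q)$, and its law is that of $Q(Z)$ with $Z\sim N(0,R)$. Cluster $g$ has a good piece $(R_g,Q_g)$ of weight $\pi_g\alpha_g$ and a bad piece $(R_g,Q_g(\sqrt{\eta_g}\,\cdot))$ of weight $\pi_g(1-\alpha_g)$. The *ray* of $(R,Q)$ is the set $\{(R,Q(a\,\cdot)):a>0\}$, so both pieces of a cluster lie on one ray. The basic condition is the following.

> **(S)** Different clusters lie on different rays.

In model (1), a ray is a set $\{N(\mu,a\Sigma):a>0\}$, and (S) is exactly the condition of Punzo and McNicholas.

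A second representation *refines* a first if its clusters can be divided into groups $C_1,\dots,C_G$ such that all clusters in $C_g$ have the parameters $(\eta_g,R_g,Q_g)$ and
$$
\sum_{s\in C_g}\tilde\pi_s=\pi_g,\qquad \sum_{s\in C_g}\tilde\pi_s\tilde\alpha_s=\pi_g\alpha_g .
$$
Refining never changes the distribution, so it cannot be excluded when only the first representation is restricted. If the second also satisfies (S), or has at most $G$ clusters, a refinement is just a relabelling.

The following lemma is the grouping argument of Punzo and McNicholas in the present notation.

**Lemma 1.** *Suppose that two representations give the same total weight to every piece and that the first satisfies (S). Then the second refines the first.*

*Proof.* The two pieces of a cluster $s$ of the second representation are distinct pieces of the first, and they lie on one ray. By (S), they are the two pieces of a single cluster $g$. Matching good with bad would give $\eta_g\tilde\eta_s=1$, which is impossible. Hence $(\tilde\eta_s,\tilde R_s,\tilde Q_s)=(\eta_g,R_g,Q_g)$. Comparing the weights of the good and bad pieces gives the two identities. ∎

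## 3. Identifiability

Distinct normal densities are linearly independent (Teicher, 1963; Yakowitz and Spragins, 1968), a fact used repeatedly below. Together with Lemma 1, it gives the result of Punzo and McNicholas, which Yi et al. (2026, Proposition 4.1) extend to clusters with three scales. Holzmann et al. (2006) treat parametric elliptical families, and Nguyen and Nguyen (2026) treat infinite univariate normal mixtures. All of these results take the mixture on its original scale as given.

Less is known when the scale is unknown. Kivva et al. (2022) recover a normal mixture, up to an affine map, from its image under an unknown injective map, but that map must be piecewise affine. For Gaussian mixture copulas, Bilgrau et al. (2016) and Tewari (2023) discuss the invariance under shifts and rescalings, together with constraints that remove it. For free cluster-specific margins, the results of Hall and Zhou (2003) and Allman et al. (2009) rely on independence within clusters and on $p\ge3$. To our knowledge, the results below are new, including the two propositions that concern normal pieces.

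### 3.1 Common transformations

The first step is a rigidity property in one variable. Let $\mathcal G$ be the real linear span of the univariate normal densities. An increasing map can carry any normal mixture to any other, but it cannot do so for two mixtures at once unless it is affine. The ordering of terms by their tails in the proof goes back to Teicher (1963).

**Lemma 2.** *Let $T$ be an increasing $C^1$ bijection of $\mathbb R$. Suppose that*
$$
f_i(x)=\tilde f_i(T(x))\,T'(x),\qquad i=1,2, \tag{2}
$$
*where $f_i,\tilde f_i\in\mathcal G$ are positive and $f_1,f_2$ are not proportional. Then $T$ is affine.*

*Proof.* All asymptotic statements refer to $x\to+\infty$. Call a function *negligible* if it is $O(e^{-cx})$ for some $c>0$. Write $u\approx v$ if $u=v(1+\text{negligible})$.

For $q(x)=(x-b)^2/(2v)+\text{const}$ with $v>0$, put $m_q(x)=e^{q(x)}\int_x^\infty e^{-q}$. The usual expansion of the Mills ratio gives
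$$
\frac{v}{m_q(x)}=x-b+\frac vx+O(x^{-2}). \tag{3}
$$
Every nonzero $f\in\mathcal G$ has a leading term $\pm e^{-q}$, namely the term with the largest mean among those with the largest variance. It satisfies
$$
f\approx\pm e^{-q},\qquad \int_x^\infty f\approx\pm e^{-q}m_q .
$$

If $f_1$ and $f_2$ have proportional leading terms, subtract a multiple of $(f_1,\tilde f_1)$ from $(f_2,\tilde f_2)$ to cancel that of $f_2$. Then change the sign of the second pair if necessary. Equation (2) is preserved, and $T'>0$ because $f_1>0$. We now have
$$
f_i\approx e^{-q_i},\qquad \tilde f_i\approx e^{-\tilde q_i},\qquad q_2-q_1\text{ not constant}.
$$
After increasing affine changes of both variables, we may assume that $q_1$ and $\tilde q_1$ equal $x^2/2$ up to additive constants.

*Step 1: $T(x)-x$ is negligible.* Integrating (2) gives
$$
\int_x^\infty f_i=\int_{T(x)}^\infty\tilde f_i . \tag{4}
$$
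Taking logarithms for $i=1$ shows that $T(x)/x\to1$. Hence negligible functions of $T(x)$ are negligible in $x$, and
$$
1-\Phi(T(x))\approx e^{-\ell}\,(1-\Phi(x)) \tag{5}
$$
for a constant $\ell$. Since $-\log(1-\Phi(x))=x^2/2+\log x+\log\sqrt{2\pi}+x^{-2}+O(x^{-4})$, we obtain
$$
\tfrac12(T^2-x^2)=\ell-\log(T/x)+x^{-2}-T^{-2}+O(x^{-4}).
$$
This gives first $T^2-x^2\to2\ell$, then $T^2-x^2=2\ell+O(x^{-2})$, and finally
$$
T=x+\frac{\ell}{x}+O(x^{-3}),\qquad T^2=x^2+2\ell-\frac{2\ell}{x^2}+O(x^{-4}). \tag{6}
$$

Dividing one equation in (2) by the other gives
$$
(q_2-q_1)(x)=(\tilde q_2-\tilde q_1)(T(x))+\text{negligible}. \tag{7}
$$
In particular, $(\tilde q_2-\tilde q_1)(y)=\beta_2y^2+\beta_1y+\beta_0$ is not constant. By (6), the right side of (7) is a polynomial plus $\beta_1\ell/x-2\beta_2\ell/x^2+O(x^{-3})$. The left side is a polynomial, so $\beta_1\ell=\beta_2\ell=0$, and therefore $\ell=0$. The derivative of $-\log(1-\Phi)$ tends to infinity, so (5) now shows that $\varepsilon(x)=T(x)-x$ is negligible.

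*Step 2: $T(x)=x$.* Put $h_i=\tilde f_i-f_i\in\mathcal G$. By (4) and the mean value theorem,
$$
\int_x^\infty h_i=\int_x^{T(x)}\tilde f_i\approx\varepsilon(x)\,e^{-\tilde q_i(x)}. \tag{8}
$$
If $h_1=0$, the equality in (8) holds for all $x$, and positivity of $\tilde f_1$ gives $T(x)=x$.

Suppose that $h_1\ne0$. Then $\varepsilon(x)\ne0$ for large $x$, so $h_2\ne0$ as well. Let $\pm e^{-r_i}$ be the leading term of $h_i$, with mean $b_i$ and variance $v_i$. By (8),
$$
e^{\tilde q_1-r_1}m_{r_1}\approx|\varepsilon|\approx e^{\tilde q_2-r_2}m_{r_2}.
$$
The ratio $m_{r_1}/m_{r_2}$ has a finite positive limit. Hence the polynomial $(\tilde q_1-r_1)-(\tilde q_2-r_2)$ is constant, and $v_1/m_{r_1}\approx C\,v_2/m_{r_2}$ for some $C>0$. Comparing the three terms in (3) gives $C=1$, $b_1=b_2$ and $v_1=v_2$. Thus $r_1-r_2$ is constant, and so is $\tilde q_1-\tilde q_2$. This contradicts Step 1. ∎

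Let $X$ and $\tilde X$ follow finite normal mixtures, with marginal distribution functions $F_j$ and $\tilde F_j$. Each $T_j=\tilde F_j^{-1}\circ F_j$ is an increasing diffeomorphism of $\mathbb R$. The subvectors $X_S$ and $\tilde X_S$ have the same copula exactly when $(T_j(X_j))_{j\in S}$ has the law of $\tilde X_S$.

**Proposition 1.** *Suppose that $X$ and $\tilde X$ follow finite normal mixtures and have the same copula. Then, for each $j$, either $T_j$ is affine or $X_j$ is independent of the vector of the remaining variables.*

*Proof.* The densities satisfy $f(x)=\tilde f(T_1(x_1),\dots,T_p(x_p))\prod_lT_l'(x_l)$. Fixing all variables except $x_j$ gives an identity of the form (2) between positive members of $\mathcal G$. If $X_j$ is not independent of the rest, two of these sections of $f$ are not proportional, and Lemma 2 applies. ∎

The second alternative cannot be removed, because the law of an independent coordinate can be changed freely without changing the copula. Contamination rules it out, which leads to the first main result.

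**Theorem 1.** *Let $p\ge2$, $K\ge1$ and*
$$
k=\min\{p,\ 2\lfloor\log_2K\rfloor+2\}.
$$
*Let $X$ and $\tilde X$ follow mixtures (1) with at most $K$ clusters each, the first satisfying (S).*

*(a) Suppose that $X_S$ and $\tilde X_S$ have the same copula for every set $S$ of $k$ variables. Then $\tilde X$ has the law of $AX+b$ for a positive diagonal matrix $A$ and a vector $b$, and the second representation refines*
$$
(\pi_g,\ \alpha_g,\ \eta_g,\ A\mu_g+b,\ A\Sigma_gA)_{g\le G}.
$$

*(b) If both mixtures are VEE, the same holds with $k=\min\{p,\ \max(2,\lfloor\log_2K\rfloor+1)\}$.*

*(c) In both cases, no set of $k$ variables can be omitted. For every such set $S_0$, there are two mixtures of the relevant type, both satisfying (S), whose margins agree on every set not containing $S_0$ and for which the conclusion fails.*

In particular, equality of the full copulas suffices for any numbers of clusters. If the univariate margins also agree, then $A=I$ and $b=0$, and the result of Punzo and McNicholas for $p\ge2$ is recovered. The halving and parity arguments below are familiar from the theory of null designs (cf. Frankl and Pach, 1983).

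*Proof.* (a) *Step 1: the maps $T_j$ are affine.* We first show that no two coordinates $X_j,X_l$ are independent. Their joint law is a normal mixture in which every component shares its ray with another component. Under independence, the components would be exactly the products $N(m,v)\otimes N(m',v')$ of a component of $X_j$ and a component of $X_l$. Take $v$ as large as possible and $v'$ as small as possible. Another component on the same ray would have variances $(av,av')$ with $a\ne1$, contradicting one of these choices.

Since $k\ge2$, Proposition 1 applied to the subvectors $X_S$ shows that every $T_j$ is affine. This defines $A$ and $b$. Replacing $X$ by $AX+b$, we may assume that $X_S$ and $\tilde X_S$ have the same law whenever $|S|=k$.

*Step 2: the weights of the pieces agree.* Let $\nu$ be the difference of the two mixing measures on normal distributions, and suppose that $\nu\ne0$. At most $2K$ rays carry a nonzero part of $\nu$.

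Any two distinct rays have distinct images on some pair of variables. Otherwise their means agree and all corresponding $2\times2$ principal submatrices are proportional. The diagonal entries then force a single proportionality factor, so the rays coincide.

Start with the rays that carry a nonzero part of $\nu$. While more than one remains, choose a pair of variables on which their images do not all agree, group them by image, and keep a smallest group. Each step at least halves their number, so after at most $\lfloor\log_2K\rfloor+1$ steps a single ray $\rho$ remains.

Let $S$ be a set of $k$ variables containing all the chosen pairs. The image of $\rho$ on $S$ is disjoint from the images of the other rays we started with, and marginalization is injective on $\rho$. The image of $\nu$ on $S$ is therefore nonzero. By linear independence, $X_S$ and $\tilde X_S$ have different laws, a contradiction. Thus $\nu=0$, and Lemma 1 applies.

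(b) Step 1 is unchanged, and diagonal rescaling preserves the VEE structure. The bivariate margins then agree, so the covariance matrices of the two mixtures have proportional $2\times2$ principal submatrices and are themselves proportional. Distinct rays now have distinct means. Each halving step can therefore use one variable instead of a pair.

(c) For case (a), put $r=\lceil k/2\rceil$. Choose $r$ distinct pairs with union $S_0$, each variable belonging to at most two of them. For $e\in\{-1,1\}^r$, let $R_e$ have unit diagonal, entry $e_i/4$ on the $i$th pair, and zeros elsewhere. It is positive definite by diagonal dominance.

Fix $\alpha$ and $\eta$, and take the clusters with mean zero and matrix $R_e$. Let $X$ mix those with $\prod_ie_i=1$ in equal proportions, and let $\tilde X$ mix those with $\prod_ie_i=-1$. Each mixture has $2^{r-1}\le K$ clusters and satisfies (S).

If $S$ does not contain $S_0$, some chosen pair is not contained in $S$. Changing the sign on that pair matches the clusters of $X_S$ with those of $\tilde X_S$. In particular, the univariate margins agree, so the conclusion of (a) could hold only with $A=I$ and $b=0$. But the two laws differ, by linear independence.

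For case (b), the same example works when $K=1$. When $K\ge2$, take $\Sigma=I$ and means that equal $e\in\{-1,1\}^{S_0}$ on $S_0$ and zero elsewhere. Divide them by the sign of $\prod_je_j$. Each mixture has $2^{k-1}\le K$ clusters, and the argument is the same. ∎

### 3.2 Cluster-specific transformations

Call variable $j$ *isolated* in $R$ if $R_{jl}=0$ for all $l\ne j$. Equivalently, $(R^{-1})_{jl}=0$ for all $l\ne j$. Proposition 2 will describe all linear relations among the laws of pieces without isolated variables. Two lemmas are needed: the first replaces continuous maps by analytic ones, and the second separates the resulting analytic terms.

**Lemma 3.** *Let $\gamma:J\to\mathbb R^n$ be continuous on an open interval. There are a nonempty open subinterval $J'$ and a connected embedded real-analytic submanifold $V\supset\gamma(J')$ such that every analytic function on $V$ that vanishes on $\gamma(J')$ vanishes on $V$.*

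*Proof.* Among all pairs $(J',V)$ with $\gamma(J')\subset V$, choose one with $\dim V$ minimal. Suppose that an analytic function $F\not\equiv0$ on $V$ vanishes on $\gamma(J')$. Then $\dim V\ge1$, and $F$ has finite order at every point. Let $m\ge1$ be its smallest order at a point of $\gamma(J')$, attained at $\gamma(t_0)$.

In a chart around $\gamma(t_0)$, all derivatives of $F$ of order $m-1$ vanish on $\gamma(J')$, and one of them has nonzero differential at $\gamma(t_0)$. Locally, its zero set is a connected analytic submanifold of smaller dimension. It contains $\gamma(t)$ for all $t$ near $t_0$, contradicting minimality. ∎

The next lemma uses the following theorem of Ax (1971). *If $y_1,\dots,y_n\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

Let $\mathcal S$ be the ring of germs at $0\in\mathbb R^p$ of finite sums of products $f_1(t_1)\cdots f_p(t_p)$ of real-analytic functions. A germ is *additive* if it is a sum of functions of one variable, that is, if $\partial_j\partial_l$ annihilates it for all $j\ne l$.

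**Lemma 4.** *Let $E_1,\dots,E_n\in\mathcal S$, with $E_i-E_h$ not additive for $i\ne h$. If $s_i\in\mathcal S$ and $\sum_is_ie^{E_i}=0$, then every $s_i$ is zero.*

*Proof.* We begin with a standard reduction from differential algebra. The fraction field of $\mathcal S$ is closed under differentiation. Suppose that there is a nontrivial relation over this field, and take a shortest one. It has at least two terms. After renumbering and dividing by the first term, it reads
$$
1+\sum_{i\ge2}r_ie^{E_i-E_1}=0,\qquad r_2\ne0 .
$$
Each partial derivative of this relation is shorter, hence trivial. So $r_2e^{E_2-E_1}$ is constant. With $E=E_2-E_1$, it follows that $De^{E}=N$ for some nonzero $D,N\in\mathcal S$.

We may assume that $\partial_1\partial_2E\ne0$. Work on a small cube on which all the functions involved are analytic. For $\tau=(t_2,\dots,t_p)$, put
$$
E_\tau(t_1)=E(t_1,\tau)-E(0,\tau).
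$$
The set of $\tau$ with $D(\cdot,\tau)\not\equiv0$ is open and dense. Because $\partial_1\partial_2E\ne0$, the map $\tau\mapsto E_\tau$ takes uncountably many values on this set. A finite-dimensional space over $\mathbb Q$ is countable, so arbitrarily many of these values are linearly independent over $\mathbb Q$.

For every such $\tau$, both $E_\tau$ and $e^{E_\tau}$ lie in the field generated over $\mathbb C$ by the finitely many functions of $t_1$ that occur in $E$, $D$ and $N$. This field has finite transcendence degree, contradicting Ax's theorem. ∎

**Proposition 2.** *Let $L_1,\dots,L_M$ be the laws of pieces $(R_i,Q_i)$, and suppose that $\sum_ic_iL_i=0$ for real numbers $c_i$. If $R$ has no isolated variable, then*
$$
\sum_{i:\,R_i=R}c_i\,\delta_{Q_i(y)}=0\qquad\text{for every }y\in\mathbb R^p, \tag{9}
$$
*where $\delta_x$ is the point mass at $x$.*

Conversely, integrating (9) against $\phi_R$ gives $\sum_{i:R_i=R}c_iL_i=0$.

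*Proof.* Fix $y,x^\circ\in\mathbb R^p$ and put $I=\{i:R_i=R,\ Q_i(y)=x^\circ\}$. We must show that $\sum_{i\in I}c_i=0$, and we may assume that $I$ is nonempty.

*Step 1: localization.* Let $z_{ij}$ be the inverse of $Q_{ij}$, extended by $-\infty$ below its range and by $+\infty$ above it. Write $z_i(x)=(z_{i1}(x_1),\dots,z_{ip}(x_p))$. In terms of distribution functions, the hypothesis is
$$
\sum_ic_i\,\Phi_{R_i}(z_i(x))=0. \tag{10}
$$

Marginal maps are continuous and open. We can therefore choose a neighbourhood $U$ of $y$ and an open box $B$ around $x^\circ$ such that $B\subset Q_i(U)$ for $i\in I$, while $B\cap Q_i(U)=\emptyset$ for the other $i$ with $R_i=R$. Replace $B$ by a nonempty open sub-box $J_1\times\dots\times J_p$ on which each $z_{ij}$ is either finite or identically $\pm\infty$. This box need not contain $x^\circ$.

Call $i$ *active* if all its $z_{ij}$ are finite on the box. For every $x\in B$,
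$$
I=\{i\text{ active}:R_i=R,\ z_i(x)\in U\}. \tag{11}
$$

*Step 2: passage to analytic functions.* Let $\gamma_j$ be the curve on $J_j$ whose coordinates are the finite $z_{ij}$. Apply Lemma 3 to obtain a manifold $V_j$, shrinking $J_j$ and $B$ accordingly. Let $u_{ij}$ be the coordinate function on $V_j$ corresponding to $z_{ij}$, with $u_{ij}=\pm\infty$ in the infinite cases. The function
$$
H(v_1,\dots,v_p)=\sum_ic_i\,\Phi_{R_i}\big(u_{i1}(v_1),\dots,u_{ip}(v_p)\big)
$$
is analytic on $\prod_jV_j$, and it vanishes on $\prod_j\gamma_j(J_j)$ by (10). Applying Lemma 3's conclusion to one factor at a time gives $H\equiv0$.

The finite $z_{ij}$ are strictly increasing. Hence neither a finite $u_{ij}$ nor a sum of two of them is constant on $V_j$. Since a nonzero analytic function has a nowhere dense zero set, there is a point of $V_j$ at which the finite coordinate functions satisfy:

- $du_{ij}\ne0$;
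- $u_{ij}+u_{hj}\ne0$;
- $u_{ij}\ne u_{hj}$, unless these two functions coincide on $V_j$.

Take an analytic arc in $V_j$ passing through this point at $t_j=0$, with a tangent that no $du_{ij}$ annihilates. Let $w_{ij}(t_j)$ be the restriction of $u_{ij}$ to the arc. Then $w_{ij}'(0)\ne0$ and $w_{hj}\ne-w_{ij}$. Moreover, $w_{hj}=w_{ij}$ if and only if $z_{hj}=z_{ij}$ on $J_j$.

Restrict $H$ to these arcs and apply $\partial_1\cdots\partial_p$. Each inactive term is constant in some variable and disappears. Near $t=0$, we are left with
$$
\sum_{i\text{ active}}c_i\,\phi_{R_i}(w_i(t))\prod_jw_{ij}'(t_j)=0. \tag{12}
$$

*Step 3: separation of the terms.* The $i$th term of (12) has the form $s_ie^{E_i}$, where $s_i\in\mathcal S$ and
$$
E_i=-\sum_{j<l}(R_i^{-1})_{jl}\,w_{ij}(t_j)\,w_{il}(t_l).
$$
Write $h\sim i$ if $E_h-E_i$ is additive, in which case $e^{E_h-E_i}\in\mathcal S$. By Lemma 4, the terms of (12) in each equivalence class sum to zero.

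Let $i$ be active with $R_i=R$, and let $h\sim i$. For $j\ne l$,
$$
(R^{-1})_{jl}\,w_{ij}'(t_j)\,w_{il}'(t_l)=(R_h^{-1})_{jl}\,w_{hj}'(t_j)\,w_{hl}'(t_l).
$$
For each $j$, some $l\neq j$ has $(R^{-1})_{jl}\ne0$. Setting $t_l=0$ gives $w_{hj}=a_{hj}w_{ij}+b_{hj}$ with $a_{hj}\ne0$. In the local coordinates $\xi=w_i(t)$, the relation for this class becomes
$$
\sum_{h\sim i}c_h\Big(\prod_ja_{hj}\Big)\,\phi_{R_h}(a_{h1}\xi_1+b_{h1},\dots,a_{hp}\xi_p+b_{hp})=0 .
$$
It holds on an open set, and hence on $\mathbb R^p$.

The $h$th term is $\pm c_h$ times a normal density with means $-b_{hj}/a_{hj}$ and variances $a_{hj}^{-2}$. If this density is $\phi_R$, then $b_{hj}=0$ and $a_{hj}=\pm1$ for all $j$, and the value $-1$ was excluded in Step 2. So the density is $\phi_R$ exactly when $w_h=w_i$ and $R_h=R$, and the sign is then positive. By linear independence, these $c_h$ sum to zero.

Thus the active indices with correlation matrix $R$ fall into groups, each having a common function $z_i$ on $B$ and total coefficient zero. By (11), $I$ is a union of such groups. ∎

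Identity (9) matches the pieces at each $y$ separately. The next condition makes the matching the same for all $y$.

> **(H)** There is $y^\circ\in\mathbb R^p$ such that, whenever $g\ne h$ and $R_g=R_h$, each of the points $Q_g(y^\circ)$, $Q_g(\sqrt{\eta_g}\,y^\circ)$ differs from each of $Q_h(y^\circ)$, $Q_h(\sqrt{\eta_h}\,y^\circ)$ in at least two coordinates.

Both (S) and (H) hold automatically if the $R_g$ are distinct. In model (1), they also hold if the means of any two clusters differ in at least two coordinates.

**Theorem 2.** *Let $p\ge2$, and consider a representation that satisfies (S).*

*(a) Assume (H). Then every representation of the same distribution refines it if and only if no $R_g$ has an isolated variable.*

*(b) Assume that no $R_g$ has an isolated variable and that the maps $Q_g$ are real analytic. Then, even without (H), every representation of the same distribution by real-analytic maps refines it.*

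In (a), nothing is assumed about the competing representation.

*Proof.* *Uniqueness.* Suppose that no $R_g$ has an isolated variable, and take a second representation. Fix a matrix $R$ occurring in the first. In this part of the proof, let $Q_i$ and $\tilde Q_s$ denote the maps of the pieces with matrix $R$ in the two representations, and let $c_i,\tilde c_s>0$ be their weights. Proposition 2 gives
$$
\sum_ic_i\,\delta_{Q_i(y)}=\sum_s\tilde c_s\,\delta_{\tilde Q_s(y)}\qquad\text{for all }y. \tag{13}
$$

In case (b), choose $y$ at which all distinct maps among the $Q_i$ and $\tilde Q_s$ take distinct values. This is possible by analyticity. Then (13) says that every piece with matrix $R$ has the same total weight on both sides.

In case (a), condition (H) is open in $y^\circ$, so we may assume that $y^\circ$ has no zero coordinate. The points $Q_i(y^\circ)$ then differ pairwise in at least two coordinates, including the two points from the same cluster. By (13), each $s$ has a unique index $i(s)$ with $\tilde Q_s(y^\circ)=Q_{i(s)}(y^\circ)$, and
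$$
c_i=\sum_{s:\,i(s)=i}\tilde c_s .
$$
Let $y$ differ from $y^\circ$ only in coordinate $j$. By (13), $\tilde Q_s(y)=Q_i(y)$ for some $i$. The points $Q_i(y^\circ)$ and $Q_{i(s)}(y^\circ)$ then agree outside coordinate $j$, so $i=i(s)$. As $j$ and $y_j$ are arbitrary, $\tilde Q_s=Q_{i(s)}$. Again, every piece with matrix $R$ has the same total weight on both sides.

In both cases, the matrices occurring in the first representation account for total weight one in the second. The second therefore has no other pieces, and Lemma 1 applies.

*Non-uniqueness.* Suppose that variable 1 is isolated in a cluster with parameters $(\pi,\alpha,\eta,R,Q)$. Replace this cluster by three clusters of weight $\pi/3$, with the same $\eta$ and $R$ and with
$$
(\alpha_1,\alpha_2,\alpha_3)=(\alpha-\kappa,\ \alpha+\kappa,\ \alpha)
$$
for a small $\kappa>0$. In the $s$th new cluster, replace the first coordinate $Q_1$ of $Q$ by $Q_1\circ\zeta_s^{-1}$, where $\zeta_s$ is an increasing diffeomorphism of $\mathbb R$. Keep the other coordinates of $Q$.

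Within each piece, variable 1 is independent of the rest. The distribution is therefore unchanged provided that, for all $y\in\mathbb R$,
$$
\sum_{s=1}^3\alpha_s\Phi(\zeta_s(y))=3\alpha\,\Phi(y),\qquad
\sum_{s=1}^3(1-\alpha_s)\,\Phi\!\Big(\frac{\zeta_s(y)}{\sqrt\eta}\Big)=3(1-\alpha)\,\Phi\!\Big(\frac{y}{\sqrt\eta}\Big).
$$
These equations hold at $\zeta_1=\zeta_2=\zeta_3=y$. There, their Jacobian determinant with respect to $(\zeta_1,\zeta_2)$ is
$$
(\alpha_1-\alpha_2)\,\eta^{-1/2}\,\Phi'(y)\,\Phi'(y/\sqrt\eta)\ne0 .
$$

Put $\zeta_3(y)=y+\epsilon\chi(y)$, where $\chi\ne0$ is smooth with compact support. For small $\epsilon$, the implicit function theorem gives smooth solutions $\zeta_1,\zeta_2$ that equal the identity off the support of $\chi$ and tend to it in $C^1$ as $\epsilon\to0$. All three maps are then increasing diffeomorphisms. For all but finitely many such $\epsilon$, the map of the third new cluster differs from the map of every original cluster. The new representation is then not a refinement. ∎

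Condition (H) cannot be dropped from (a), and analyticity of the competing maps cannot be dropped from (b). Take two clusters with the same $\pi$, $\alpha$, $\eta$ and $R$, and with maps $y\mapsto y$ and $y\mapsto(2y_1,y_2,\dots,y_p)$. They satisfy (S). Replace their first coordinates by $\min(y_1,2y_1)$ and $\max(y_1,2y_1)$. The unordered pair of values at each $y$ is unchanged, and hence so is the mixture.

## 4. Further aspects

### 4.1 Estimation from ranks

Let $\Psi$ be a compact set of parameter vectors for model (1), each with $G$ clusters satisfying (S), normalized so that every variable has mean zero and variance one. Write $C_\psi$ for the copula under $\psi\in\Psi$. Suppose that a sample from $\psi_0\in\Psi$ is observed through an unknown common marginal map, and let $C_n$ be its empirical copula.

**Corollary 1.** *Almost surely, any sequence of minimizers of $\|C_n-C_\psi\|_\infty$ over $\Psi$ converges to $\psi_0$ up to relabelling.*

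*Proof.* Ranks are unchanged by the map, so $C_n\to C_{\psi_0}$ uniformly, almost surely, by the Glivenko–Cantelli theorem. The copula $C_\psi$ is pointwise continuous in $\psi$. It is also continuous in the uniform norm, because copulas share a Lipschitz constant. Every limit point of the minimizers therefore has copula $C_{\psi_0}$. Theorem 1 applies, and the normalization forces $A=I$ and $b=0$. ∎

### 4.2 Detection of bad points

Under Theorem 1, the copula determines the joint law of the vector $(F_j(X_j))_{j\le p}$, the cluster label and the indicator of being a good point, up to relabelling and merging refined clusters. The posterior probabilities used to assign an observation to a cluster and to declare it bad are therefore identified functions of its population ranks. When uniqueness holds in Theorem 2, they are identified functions of the observation itself.

### 4.3 Other cluster distributions

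Before Lemma 1 is invoked, the proof of Theorem 1(a) uses only that each cluster consists of at least two distinct normal distributions on one ray. It thus applies to the doubly contaminated mixtures of Yi et al. (2026). For $p\ge2$, their law is also determined by the copula, up to shifts and rescalings of the variables.

Proposition 2 also covers uncontaminated clusters. Consider a finite mixture of Gaussian copulas whose correlation matrices are distinct and have no isolated variables. Let each marginal distribution function be continuous, and strictly increasing on an open interval that carries all of its mass. The left side of (13) then has a single term, so the weights, correlation matrices and margins are identifiable among mixtures of this kind. This holds already for $p=2$.

## 5. Discussion

For $p\ge2$, the condition of Punzo and McNicholas identifies a contaminated normal mixture from much less than its density. The univariate margins may be discarded, and only copulas of dimension logarithmic in the number of clusters are needed. Contamination helps here, since it excludes the independent coordinates that make the same statement false for normal mixtures. The restriction $p\ge2$ is necessary, because a univariate copula carries no information.

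With cluster-specific transformations, the model allows skewed clusters and asymmetric contamination. Under (S) and (H), it is identifiable exactly when no cluster has an isolated variable. The proofs give no rates of convergence. Such rates, and estimation algorithms for the transformed model, remain open.
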